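\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathrm H}
\newcommand{\II}{\mathrm I}
\newcommand{\KK}{\mathrm K}
\newcommand{\Pheat}{\mathrm P}
\newcommand{\der}{\mathrm D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title[Optimal improvement of Wu's inequality]{Optimal improvement of Wu's logarithmic Sobolev inequality for ultra-log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

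\begin{document}

\begin{abstract}
We find the smallest deficit in Wu's logarithmic Sobolev inequality for the Poisson measure among positive ultra-log-concave densities with a given mean. The unique minimizer is a Bessel distribution. It shows that a lower bound of Aryan, L\'opez-Rivera, and Shenfeld fails with its stated constant $1/2$, and we prove that bound with the best constant, $1-\log 2$. We also improve Wu's inequality when the density is only log-concave, and, with no convexity assumption, when the variance is less than the mean.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Gaussian logarithmic Sobolev inequality of Stam \cite{Stam} and Gross \cite{Gross} has no literal counterpart for the Poisson measure. Bobkov and Ledoux \cite{BL} found modified inequalities which take its place, and these were strengthened by Wu \cite{Wu}. Let $\pi_T$ be the Poisson measure of intensity $T>0$ on $\N=\{0,1,\ldots\}$. By a \emph{density} we mean a function $f:\N\to[0,\infty)$ with $\int f\diff\pi_T=1$. We write $\HH(\cdot|\cdot)$ for relative entropy and set $\phi(r):=r\log r-r+1$, with $0\log0:=0$.

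\begin{theorem}[Wu's inequality \cite{Wu}]
\label{thm:Wu}
Let $f$ be a positive density and let $\mu:=f\pi_T$. Then
\begin{equation}
\label{eq:Wu}
\HH(\mu|\pi_T)\le T\sum_{k=0}^\infty\phi\left(\frac{f(k+1)}{f(k)}\right)\mu(k).
\end{equation}
\end{theorem}

Let $\delta(f)$ be the deficit in \eqref{eq:Wu}, that is, the right-hand side minus the left-hand side. It vanishes whenever $\mu$ is a Poisson measure. Aryan, L\'opez-Rivera, and Shenfeld \cite{ALS} studied $\delta(f)$ through the Poisson-F\"ollmer process when $f$ is \textbf{ultra-log-concave}:
\begin{equation}
\label{eq:ulc}
kf(k)^2\ge(k+1)f(k+1)f(k-1)\quad\text{for all }k\ge1.
\end{equation}
Equivalently, $k!f(k)$ is log-concave. Here and below, convexity assumptions are placed on $f$ and not on $\mu$. Writing $m$ for the mean of $\mu$, their main result \cite[Theorem 1.2]{ALS} asserts that positive ultra-log-concave densities satisfy
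\begin{equation}
\label{eq:ALS}
\delta(f)\ge\kappa\,T^2\,\Theta_{\frac{f(0)}{f(1)}}\left(\frac mT\right),\qquad \Theta_c(x):=x^2\phi\left(\frac1{1+cx}\right),
\end{equation}
with $\kappa=\frac12$. Kavvadias \cite[Theorem 1.2]{Kav} carried their argument over to the deficit in Yu's thinning inequality \cite[Lemma 1]{Yu},
\[
\delta_a(f):=a\HH(\mu|\pi_T)-\HH(\mu_a|\pi_{aT}),\qquad 0<a<1.
\]
The \emph{thinning} $\mu_a$ is the law of a binomial variable with success probability $a$ and a $\mu$-distributed number of trials.

We determine the exact minimum of both deficits over ultra-log-concave densities of a given mean. For $m>0$ define the \emph{Bessel distribution}
\begin{equation}
\label{eq:Bessel}
\beta_m(k):=\frac1{Z(z)}\frac{z^k}{(k!)^2},\qquad Z(z):=\sum_{k=0}^\infty\frac{z^k}{(k!)^2},
\end{equation}
where $z=z(m)>0$ is the unique value for which the mean is $m$, and put
\begin{equation}
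\label{eq:Delta}
\Delta(m):=\log Z(z)-m+\sum_{k=0}^\infty(\log k!-k\log k)\,\beta_m(k).
\end{equation}

\begin{theorem}[Optimal improvement under ultra-log-concavity]
\label{thm:main}
Fix $T>0$. Let $f$ be a positive ultra-log-concave density, let $m$ be the mean of $\mu:=f\pi_T$, and let $g_m:=\beta_m/\pi_T$. Then
\begin{equation}
\label{eq:main}
\delta(f)\ge\delta(g_m)=\Delta(m),
\end{equation}
and, for every $a\in(0,1)$,
\begin{equation}
\label{eq:main_thin}
\delta_a(f)\ge\delta_a(g_m).
\end{equation}
In each of these inequalities equality holds if, and only if, $\mu=\beta_m$. Moreover,
\begin{equation}
\label{eq:limits}
\lim_{m\to0}\frac{\Delta(m)}{m^2}=\frac{1-\log2}4,\qquad\lim_{m\to\infty}\Delta(m)=\frac{1-\log2}2.
\end{equation}
\end{theorem}

Since $g_m$ is ultra-log-concave, these bounds are attained for every $m$. They also decide for which constants \eqref{eq:ALS} is true.

\begin{theorem}[The best constant]
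\label{thm:constant}
Fix $T>0$. Inequality \eqref{eq:ALS} holds for all positive ultra-log-concave densities if, and only if, $\kappa\le1-\log2=0.306\ldots$
\end{theorem}

\begin{remark}
In particular, \cite[Theorem 1.2]{ALS} is false as stated. With $\kappa=\frac12$ and $f=g_m$, the right-hand side of \eqref{eq:ALS} tends to $0.25$ as $m\to\infty$, while the left-hand side tends to $0.153\ldots$ The step which fails is \cite[Lemma 3.6]{ALS}, according to which the Poisson semigroup preserves \eqref{eq:ulc}; see Lemma \ref{lem:logconvex}. The bound in \cite[Theorem 1.2]{Kav} is affected as well (Remark \ref{rem:Kav}). The deficit identity \cite[Proposition 3.2]{ALS} does not depend on that lemma, and an extension of it is our starting point.
\end{remark}

\begin{remark}
Even with the best constant, \eqref{eq:ALS} can be weaker than \eqref{eq:main} by an arbitrarily large factor. Fix $m>1$, and let $\mu(k)$ be proportional to $\varepsilon\in(0,1)$ for $k=0$ and to $x^k/(k!)^2$ for $k\ge1$, with $x$ chosen to give mean $m$. Then $f$ is ultra-log-concave and $x$ stays away from zero as $\varepsilon\to0$. Hence $f(0)/f(1)\to0$ and the right-hand side of \eqref{eq:ALS} tends to zero. In contrast, $\Delta(m)\ge\frac{1-\log2}2\big(\frac m{m+2}\big)^2$ for all $m>0$ (Remark \ref{rem:explicit}).
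\end{remark}

The next two results weaken the hypothesis. The class of log-concave densities contains the equality cases of \eqref{eq:Wu}, so no positive bound in terms of the mean can hold there; compare \cite[Remark 1.4]{ALS}. On this class the deficit controls the relative entropy to the equality case of the same mean.

\begin{theorem}[Improvement under log-concavity]
\label{thm:lc}
Let $f$ be a positive log-concave density, and let $m$ be the mean of $\mu:=f\pi_T$. Then
\begin{equation}
\label{eq:lc}
\delta(f)\ge\HH(\mu|\pi_m),
\end{equation}
and the right-hand side cannot be multiplied by a universal constant larger than $1$. In addition, $\HH(\mu_a|\pi_{am})\le a^2\,\HH(\mu|\pi_m)$ for all $a\in(0,1)$.
\end{theorem}

\begin{theorem}[Improvement under a variance bound]
\label{thm:var}
Let $f$ be a positive density such that $\mu:=f\pi_T$ has finite mean $m$ and variance $v<m$, and put $\theta:=1-v/m$. Then
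\begin{equation}
\label{eq:var}
\delta(f)\ge\frac12\left(1+\frac{\theta(3\theta-1)}{3v}\right)^{-1}\left(\frac mv-1-\log\frac mv\right)>0,
\end{equation}
and the constant $\frac12$ cannot be increased.
\end{theorem}

The proof of Theorem \ref{thm:main} replaces the reference measure $\pi_T$ by $\beta_m$. This splits $\delta(f)$ into the deficit of a Wu-type inequality for $\beta_m$ and the $\mu$-integral of an explicit function, which turns out to be concave. Two ingredients are known. The Wu-type inequality is due to Chen and Wang \cite[Theorem 4.22]{CW}, who refined a result of Johnson \cite{Joh}; we include a short proof. The use of the convex order to compare entropies of discrete measures follows Yu \cite{Yu}. The closest precedent to Theorem \ref{thm:lc} that we know is the decay at rate $a^2$ of the scaled Fisher information under thinning, obtained under the same hypothesis by Harremo\"es, Johnson, and Kontoyiannis \cite{HJK}. The Gaussian models for Theorems \ref{thm:lc} and \ref{thm:var} are in \cite{FIL} and \cite{BGRS,ELS}, respectively.

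\subsection*{Organization of paper}
Section \ref{sec:process} computes two derivatives of relative entropy along the Poisson-F\"ollmer process. Theorem \ref{thm:main} is proved in Section \ref{sec:ulc}, Theorems \ref{thm:lc} and \ref{thm:var} in Section \ref{sec:weaker}, and Theorem \ref{thm:constant} in Section \ref{sec:constant}. Section \ref{sec:gauss} describes the Gaussian counterparts.

\section{The Poisson-F\"ollmer process}
\label{sec:process}

\subsection{Preliminaries}
Write $\der u(k):=u(k+1)-u(k)$. For $x\ge0$ and $y>0$ let
\[
\KK(x|y):=\HH(\pi_x|\pi_y)=x\log\frac xy-x+y,
\]
and let $\KK(0|0):=0$. The function $\KK$ is jointly convex and homogeneous of degree one, and $\KK(x|\cdot)$ increases on $[x,\infty)$. Taylor's formula and Jensen's inequality give
\begin{equation}
\label{eq:Klower}
\KK(x|y)=(x-y)^2\int_0^1\frac{(1-s)\diff s}{y+s(x-y)}\ge\frac{3(x-y)^2}{2(x+2y)}.
\end{equation}

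Call a density \emph{finite} if its support is $\{0,\ldots,n\}$ for some $n\in\N$. All densities below are positive or finite. On the support of $\mu=f\pi_T$ define
\[
b_\mu(k):=\frac{(k+1)\mu(k+1)}{\mu(k)}=T\,\frac{f(k+1)}{f(k)}.
\]
A shift of the index shows that
\begin{equation}
\label{eq:shift}
\int b_\mu u\diff\mu=\sum_{k\ge1}k\,u(k-1)\mu(k)
\end{equation}
whenever either side converges absolutely. In particular $\int b_\mu\diff\mu$ is the mean $m$ of $\mu$. If $b_\nu>0$ on the support of $\mu$, set
\[
\II(\mu|\nu):=\int\KK(b_\mu|b_\nu)\diff\mu.
\]
Then $\delta(f)=\II(\mu|\pi_T)-\HH(\mu|\pi_T)$, and this formula also defines the deficit of a finite density. We only consider deficits of measures with a finite second moment. For these $\HH(\mu|\pi_T)<\infty$, so $\delta(f)$ is well defined, though possibly infinite.

For $0<m<\infty$ we have
\begin{equation}
\label{eq:recenter}
\II(\mu|\pi_T)=\II(\mu|\pi_m)+\KK(m|T),\qquad\HH(\mu|\pi_T)=\HH(\mu|\pi_m)+\KK(m|T).
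\end{equation}
Thus $\delta(f)$ and $\delta_a(f)$ depend on $\mu$ but not on $T$. The same holds for log-concavity and ultra-log-concavity of $f$, and for
\begin{equation}
\label{eq:Theta}
T^2\,\Theta_{\frac{f(0)}{f(1)}}\left(\frac mT\right)=m^2\phi\left(\frac{b_\mu(0)}{b_\mu(0)+m}\right).
\end{equation}
\emph{From now on we take $T=1$.}

We will compute with finite densities and then pass to the limit. Let $f$ be positive and let $\mu^{(n)}$ be $\mu$ conditioned on $\{0,\ldots,n\}$. If $\nu$ has a positive log-concave density, then $b_\nu$ is bounded, and
\[
\mu(\{0,\ldots,n\})\,\II(\mu^{(n)}|\nu)=\sum_{k<n}\KK(b_\mu(k)|b_\nu(k))\mu(k)+b_\nu(n)\mu(n).
\]
From this formula and the corresponding partial sums for the entropy,
\begin{equation}
\label{eq:trunc}
\II(\mu^{(n)}|\nu)\to\II(\mu|\nu),\qquad\HH(\mu^{(n)}|\nu)\to\HH(\mu|\nu)\qquad\text{in }[0,\infty].
\end{equation}

The Poisson semigroup is $\Pheat_sf(k):=\sum_jf(k+j)\pi_s(j)$. If $f$ is finite or log-concave, it grows at most geometrically, so $\Pheat_sf(k)$ is smooth in $s$ and $\partial_s\Pheat_sf=\der\Pheat_sf$. The functions $f$ and $\Pheat_sf$ have the same support. For $t\in[0,1]$ put
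\[
G_f(t,k):=\frac{\Pheat_{1-t}f(k+1)}{\Pheat_{1-t}f(k)}
\]
on that support, and $G_f:=0$ off it. On the support, differentiation gives
\begin{equation}
\label{eq:G}
\partial_t\log\Pheat_{1-t}f=1-G_f,\qquad\partial_tG_f=-G_f\,\der G_f,
\end{equation}
as in \cite[Lemma 2.1]{ALS}. Finally, $\Pheat_sf$ is the restriction to $\N$ of the convolution on $\mathbb Z$ of $f$ with $k\mapsto\pi_s(-k)$. Convolution preserves log-concavity \cite{Hog}. Hence, if $f$ is log-concave, so is $\Pheat_sf$, and $G_f(t,\cdot)$ is nonincreasing.

\subsection{Relative entropy along the process}
Let $f$ be a finite density with support $\{0,\ldots,n\}$. Its Poisson-F\"ollmer process \cite{KL,ALS} is the counting process $(X_t)_{t\in[0,1]}$ which starts at $0$ and jumps at rate $\lambda_t:=G_f(t,X_t)$. Only its marginals will be used. Expanding the binomial weights gives $\mu_t=(\Pheat_{1-t}f)\pi_t$, and therefore
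\[
\partial_t\mu_t(k)=G_f(t,k-1)\mu_t(k-1)-G_f(t,k)\mu_t(k),
\]
with the first term absent for $k=0$. This is the forward equation of the process, so $X_t\sim\mu_t$. For $u:[0,1]\times\{0,\ldots,n\}\to\R$ smooth in $t$ it follows that
\begin{equation}
\label{eq:Dynkin}
\partial_t\EE[u(t,X_t)]=\EE[\partial_tu(t,X_t)+\lambda_t\,\der u(t,X_t)],
\end{equation}
where the last term is zero on $\{X_t=n\}$. The formula for $\mu_t$ also gives
\begin{equation}
\label{eq:bt}
b_{\mu_t}(k)=t\,G_f(t,k),\qquad 0<t\le1.
\end{equation}

The next lemma extends the entropy representation and deficit identity of \cite[Propositions 3.1 and 3.2]{ALS} to reference measures other than the Poisson measure.

\begin{lemma}
\label{lem:derivatives}
Let $f$ be a density with support $\{0,\ldots,n\}$, and let $g$ be a log-concave density with $g(n+1)>0$. Put $\mu:=f\pi_1$, $\nu:=g\pi_1$, $h(t):=\HH(\mu_t|\nu_t)$, and
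\[
\ell_t:=G_g(t,X_t),\qquad\lambda_t^+:=G_f(t,X_t+1),\qquad\ell_t^+:=G_g(t,X_t+1).
\]
Then $h(0)=0$, and for $t\in[0,1]$,
\begin{align}
h'(t)&=\EE[\KK(\lambda_t|\ell_t)],\label{eq:h1}\\
h''(t)&=\EE\left[\KK\left(\lambda_t\lambda_t^+\,\middle|\,\frac{\lambda_t^2\ell_t^+}{\ell_t}\right)+(\ell_t-\ell_t^+)\frac{(\lambda_t-\ell_t)^2}{\ell_t}\right]\ge0.\label{eq:h2}
\end{align}
\end{lemma}

\begin{proof}
Both $\mu_0$ and $\nu_0$ are the point mass at $0$, so $h(0)=0$. We drop the subscript $t$. Equation \eqref{eq:h1} is \eqref{eq:Dynkin} for $u=\log\Pheat_{1-t}f-\log\Pheat_{1-t}g$, since $\partial_tu=\ell-\lambda$ and $\lambda\der u=\lambda\log(\lambda/\ell)$.

Next take $u=\KK(G_f|G_g)$. At states $k<n$, equation \eqref{eq:G} gives
\begin{align*}
\partial_tu&=\lambda(\lambda-\lambda^+)\log\frac\lambda\ell+(\ell-\lambda)(\ell-\ell^+),\\
\lambda\der u&=\lambda\lambda^+\log\frac{\lambda^+}{\ell^+}-\lambda^2\log\frac\lambda\ell-\lambda\lambda^++\lambda^2-\lambda(\ell-\ell^+).
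\end{align*}
Their sum is
\[
\left\{\lambda\lambda^+\log\frac{\lambda^+\ell}{\lambda\ell^+}-\lambda\lambda^++\frac{\lambda^2\ell^+}\ell\right\}+(\ell-\ell^+)\left(\frac{\lambda^2}\ell-2\lambda+\ell\right),
\]
which is the integrand in \eqref{eq:h2}. At $k=n$ we have $\lambda=0$ and $u=\ell$, so $\partial_tu=\ell(\ell-\ell^+)$ again equals that integrand. It is nonnegative because $\ell^+\le\ell$.
\end{proof}

As a consequence we recover the one-dimensional inequality of Chen and Wang \cite{CW}, whose proof also follows the entropy under thinning.

\begin{proposition}
\label{prop:CW}
Let $\mu=f\pi_1$ and $\nu=g\pi_1$, with $g$ log-concave. Suppose that $f,g$ are as in Lemma \ref{lem:derivatives}, or that both are positive densities. Then
\[
\HH(\mu|\nu)\le\II(\mu|\nu)\qquad\text{and}\qquad\HH(\mu_a|\nu_a)\le a\HH(\mu|\nu),\quad0<a<1.
\]
\end{proposition}

\begin{proof}
In the first case $h$ is convex with $h(0)=0$. Hence $h(1)\le h'(1)=\II(\mu|\nu)$ and $h(a)\le ah(1)$. In the second case apply this to $\mu^{(n)}$, and use \eqref{eq:trunc} together with the lower semicontinuity of relative entropy.
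\end{proof}

\section{Optimal improvement under ultra-log-concavity}
\label{sec:ulc}

This section proves Theorem \ref{thm:main}. We first collect properties of $\beta_m$, then rewrite the two deficits relative to $\beta_m$, and finally compare $\mu$ with $\beta_m$ in the convex order.

\subsection{The Bessel distribution}
Let $m$ and $v$ be the mean and variance of the measure \eqref{eq:Bessel}, viewed as functions of $z$. Then $m=zZ'/Z$ and $z\frac{\diff m}{\diff z}=v>0$. Also $m\to0$ as $z\to0$, and $m\to\infty$ as $z\to\infty$ because the mass of each fixed point tends to zero. So $z(m)$ is well defined. The relation $k^2\beta_m(k)=z\beta_m(k-1)$ gives
\begin{equation}
\label{eq:Bessel_moments}
b_{\beta_m}(k)=\frac z{k+1},\qquad\sum_k\frac{z}{k+1}\,\beta_m(k)=m,\qquad m^2+v=z.
\end{equation}
As $z\to0$,
\begin{equation}
\label{eq:small}
\log Z=z-\frac{z^2}4+O(z^3),\qquad m=z-\frac{z^2}2+\frac{z^3}3+O(z^4),\qquad v=z-z^2+z^3+O(z^4).
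\end{equation}

\begin{lemma}
\label{lem:theta}
Let $\theta=\theta(m):=1-v/m$ for the measure $\beta_m$. Then $z=m(m+1-\theta)$, and
\[
0<\theta<\tfrac12,\qquad m(1-2\theta)<2\theta(1-\theta).
\]
In particular $\theta\to\frac12$ as $m\to\infty$.
\end{lemma}

\begin{proof}
The formula for $z$ is \eqref{eq:Bessel_moments}. Inserting it into $\frac{\diff z}{\diff m}=\frac zv$ gives
\begin{equation}
\label{eq:ode}
m\theta'=\frac{m(1-2\theta)}{1-\theta}-\theta.
\end{equation}
By \eqref{eq:small}, $\theta=\frac m2-\frac{m^2}6+O(m^3)$, so $0<\theta<\frac12$ for small $m$. By \eqref{eq:ode}, $\theta'>0$ wherever $\theta=0$, and $\theta'<0$ wherever $\theta=\frac12$. Hence $\theta$ never leaves $(0,\frac12)$.

Let $Q:=2\theta(1-\theta)-m(1-2\theta)$. Then $Q=\frac{m^2}6+O(m^3)$ is positive for small $m$. At a first positive zero of $Q$, equation \eqref{eq:ode} would give $m\theta'=\theta$, and so
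\[
Q'=2\theta'(1-2\theta+m)-(1-2\theta)=\frac{(1-2\theta)^2}{1-\theta}+4\theta-1=\frac\theta{1-\theta}>0.
\]
This is impossible at a first zero. Thus $Q>0$, which also gives $0<1-2\theta<\frac1{2m}$.
\end{proof}

\begin{lemma}
\label{lem:limits}
The function $\Delta$ defined in \eqref{eq:Delta} satisfies \eqref{eq:limits}.
\end{lemma}

\begin{proof}
As $z\to0$ the sum in \eqref{eq:Delta} equals $-\frac{z^2}4\log2+O(z^3)$, so the first limit follows from \eqref{eq:small}.

Now let $m\to\infty$ and $Y\sim\beta_m$. Lemma \ref{lem:theta} gives $\sqrt z=m+\frac14+o(1)$. We have $Z(z)=I_0(2\sqrt z)$, where the modified Bessel function satisfies $I_0(x)\sim e^x/\sqrt{2\pi x}$. Hence
\[
\log Z=2m+\tfrac12-\tfrac12\log(4\pi m)+o(1).
\]
By Stirling's formula, $\log k!-k\log k=-k+\frac12\log(2\pi(k+1))+\varepsilon(k)$ with $\varepsilon(k)\to0$. Since $Y\to\infty$ in probability, $\EE[\varepsilon(Y)]\to0$. Jensen's inequality and \eqref{eq:Bessel_moments} give
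\[
\log m\le\log\frac zm=-\log\EE\left[\frac1{Y+1}\right]\le\EE[\log(Y+1)]\le\log(m+1).
\]
So the sum in \eqref{eq:Delta} equals $-m+\frac12\log(2\pi m)+o(1)$, and $\Delta(m)\to\frac12-\frac12\log2$.
\end{proof}

The density $g_m(k)=ez^k/(Z\,k!)$ satisfies \eqref{eq:ulc} with equality. The Poisson semigroup moves it to the opposite side of that inequality.

\begin{lemma}
\label{lem:logconvex}
For every $s>0$ the sequence $k!\,\Pheat_sg_m(k)$ is strictly log-convex.
\end{lemma}

\begin{proof}
We have
\[
k!\,\Pheat_sg_m(k)=\frac{e^{1-s}}Z\,z^k\sum_{j=0}^\infty\frac{(sz)^j}{j!}\prod_{i=1}^j\frac1{k+i}.
\]
Each summand is log-convex in $k$, strictly so for $j\ge1$. By the Cauchy--Schwarz inequality the sum is strictly log-convex.
\end{proof}

\subsection{Identities for the deficits}
Fix $m>0$ and $a\in(0,1)$. Let $B_k$ be a binomial variable with parameters $(k,a)$, and define
\begin{align*}
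W(k)&:=\log Z+\log k!-k\log k-\frac z{k+1},\\
W_a(k)&:=a\log g_m(k)-\EE[\log\Pheat_{1-a}g_m(B_k)].
\end{align*}
Since $e^{-1}g_m\le\Pheat_{1-a}g_m\le\sup g_m$, every term here is $O(1+k^2)$.

\begin{proposition}
\label{prop:identity}
Let $f$ be a positive density such that $\mu=f\pi_1$ has a finite second moment. Then
\begin{align}
\delta(f)&=\big[\II(\mu|\beta_m)-\HH(\mu|\beta_m)\big]+\int W\diff\mu,\label{eq:id}\\
\delta_a(f)&=\big[a\HH(\mu|\beta_m)-\HH(\mu_a|(\beta_m)_a)\big]+\int W_a\diff\mu.\label{eq:id_thin}
\end{align}
The functions $W$ and $W_a$ are strictly concave on $\N$.
\end{proposition}

\begin{proof}
Write $\nu:=\beta_m$. Integrate the identity $\KK(b_\mu|1)=\KK(b_\mu|b_\nu)+b_\mu\log b_\nu-b_\nu+1$ against $\mu$. By \eqref{eq:shift} and \eqref{eq:Bessel_moments},
\[
\II(\mu|\pi_1)=\II(\mu|\nu)+\sum_k\left(k\log z-k\log k-\frac z{k+1}+1\right)\mu(k).
\]
Subtracting
\[
\HH(\mu|\pi_1)=\HH(\mu|\nu)+\int\log g_m\diff\mu,\qquad\log g_m(k)=1+k\log z-\log Z-\log k!,
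\]
gives \eqref{eq:id}. Since $\nu_a=(\Pheat_{1-a}g_m)\pi_a$, we also have
\[
\HH(\mu_a|\pi_a)=\HH(\mu_a|\nu_a)+\int\log\Pheat_{1-a}g_m\diff\mu_a,
\]
which gives \eqref{eq:id_thin}.

Let $\psi(k):=k\log(1+1/k)$ for $k\ge1$, and $\psi(0):=0$. This sequence is strictly increasing, and $\der(\log k!-k\log k)=-\psi(k)$. As $-z/(k+1)$ is concave, $W$ is strictly concave.

The second difference of $k\mapsto\EE[u(B_k)]$ is $a^2\EE[\der^2u(B_k)]$. Moreover, Lemma \ref{lem:logconvex} says that
\[
-\der^2\log\Pheat_{1-a}g_m(j)<\log\frac{j+2}{j+1}=\frac{\psi(j+1)}{j+1}=-\der^2\log g_m(j).
\]
Using $\psi(B_k+1)\le\psi(k+1)$ and $\EE\big[\frac1{B_k+1}\big]=\frac{1-(1-a)^{k+1}}{a(k+1)}$, we obtain
\[
\der^2W_a(k)<a\,\psi(k+1)\left(-\frac1{k+1}+a\,\EE\left[\frac1{B_k+1}\right]\right)<0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We need a classical criterion for the convex order \cite{KN,Whitt}. Its proof is included to cover the equality case.

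\begin{lemma}
\label{lem:cx}
Let $\mu,\nu$ be positive probability measures on $\N$ with the same finite mean, and assume that $\mu/\nu$ is log-concave. If $U\in L^1(\nu)$ is strictly concave, then $\int U\diff\mu\ge\int U\diff\nu$, with equality only if $\mu=\nu$.
\end{lemma}

\begin{proof}
Assume $\mu\ne\nu$, and for $j\ge-1$ let $S_j:=\sum_k(k-j)_+(\nu(k)-\mu(k))$. Then $S_{-1}=S_0=0$, $S_j\to0$, and
\[
S_{j-1}-2S_j+S_{j+1}=\nu(j)-\mu(j).
\]
In particular $S$ is not identically zero. By log-concavity, $\{\mu>\nu\}$ is an interval, with endpoints $p\le q\le\infty$. The sequence $S$ is convex on $[-1,p]$, so it is nonnegative there. If $q<\infty$, it is convex on $[q,\infty)$ with limit zero, so it is nonnegative there too. Between $p$ and $q$ it is concave with nonnegative end values (or limit). Hence $S_j\ge0$ for all $j$. The expansion
\[
U(k)=U(0)+k\,\der U(0)+\sum_{j\ge1}\der^2U(j-1)\,(k-j)_+
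\]
and Tonelli's theorem now give $\int U\diff\mu-\int U\diff\nu=-\sum_{j\ge1}\der^2U(j-1)S_j>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
An ultra-log-concave density is log-concave, so $\mu$ has all moments. The ratio $\mu(k)/\beta_m(k)$ is a constant multiple of $k!f(k)z^{-k}$, and is therefore log-concave. The bracket in \eqref{eq:id} is nonnegative by Proposition \ref{prop:CW}, and it vanishes for $\mu=\beta_m$. By Lemma \ref{lem:cx},
\[
\delta(f)\ge\int W\diff\mu\ge\int W\diff\beta_m=\delta(g_m),
\]
and the second inequality is strict unless $\mu=\beta_m$. By \eqref{eq:Bessel_moments}, $\int W\diff\beta_m=\Delta(m)$. The same argument with \eqref{eq:id_thin} and $W_a$ proves \eqref{eq:main_thin} and its equality case. The limits \eqref{eq:limits} are Lemma \ref{lem:limits}.
\end{proof}

\begin{remark}
The proof of \eqref{eq:main} covers a scale of convexity assumptions. Let $\alpha>0$. Among positive densities of a given mean for which $(k!)^\alpha f(k)$ is log-concave, $\delta$ is uniquely minimized by the measure of that mean proportional to $z^k/(k!)^{1+\alpha}$. Indeed, with this reference measure the function $W$ in \eqref{eq:id} becomes, up to an additive constant, $\alpha(\log k!-k\log k)-z(k+1)^{-\alpha}$, which is again strictly concave.
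\end{remark}

\section{Improvement under weaker assumptions}
\label{sec:weaker}

Both proofs in this section start with a finite density $f$, supported on $\{0,\ldots,n\}$ with $n\ge1$. Let $m$ be the mean of $\mu$, and apply Lemma \ref{lem:derivatives} with $\nu=\pi_m$, so that $\ell_t=\ell_t^+=m$. With $h(t)=\HH(\mu_t|\pi_{tm})$, and in view of \eqref{eq:recenter}, we get
\begin{equation}
\label{eq:hPoisson}
h'(t)=\EE[\KK(\lambda_t|m)],\qquad h''(t)=\EE[\KK(\lambda_t\lambda_t^+|\lambda_t^2)],\qquad\delta(f)=h'(1)-h(1)=\int_0^1th''(t)\diff t.
\end{equation}
Note that $\EE[\lambda_t]=m$ by \eqref{eq:shift} and \eqref{eq:bt}.

\subsection{Log-concave densities}

\begin{proof}[Proof of Theorem \ref{thm:lc}]
Let $f$ be finite and log-concave, and fix $t\in(0,1]$. The formula $\mu_t^*(k):=G_f(t,k)\mu_t(k)/m$ defines a probability measure with support $\{0,\ldots,n-1\}$. By \eqref{eq:bt}, $b_{\mu_t^*}(k)=tG_f(t,k+1)$. Therefore
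\[
m\HH(\mu_t^*|\mu_t)=\EE\left[\lambda_t\log\frac{\lambda_t}m\right]=h'(t),\qquad m\,\II(\mu_t^*|\mu_t)=\EE[\lambda_t\KK(t\lambda_t^+|t\lambda_t)]=th''(t).
\]
The density of $\mu_t$ with respect to $\pi_1$ is $e^{1-t}t^k\Pheat_{1-t}f(k)$, which is log-concave and positive at $n$. So Proposition \ref{prop:CW} applies to the pair $(\mu_t^*,\mu_t)$ and gives the differential inequality
\begin{equation}
\label{eq:diffineq}
h'(t)\le th''(t).
\end{equation}
Thus $th'-2h$ is nondecreasing. It vanishes at $t=0$, so $th'\ge2h$. At $t=1$ this is \eqref{eq:lc}. It also shows that $h(t)/t^2$ is nondecreasing, so $h(a)\le a^2h(1)$.

For positive log-concave $f$, apply these inequalities to $\mu^{(n)}$, whose density is log-concave and whose mean tends to $m$. They pass to the limit by \eqref{eq:recenter}, \eqref{eq:trunc}, and lower semicontinuity.

For optimality, \eqref{eq:small} gives, as $m\to0$,
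\[
\HH(\beta_m|\pi_m)=m\log\frac zm+m-\log Z-\sum_k\beta_m(k)\log k!=\frac{1-\log2}4\,m^2+O(m^3).
\]
By \eqref{eq:limits}, $\delta(g_m)/\HH(\beta_m|\pi_m)\to1$.
\end{proof}

\subsection{Variance less than the mean}

\begin{proof}[Proof of Theorem \ref{thm:var}]
First let $f$ be finite with $v<m$. We have $\EE[X_t]=tm$ and $\EE[X_t(X_t-1)]=t^2m(m-\theta)$; in particular $m\ge\theta$. Fix $t\in(0,1]$. Applying \eqref{eq:shift} to $\mu_t$, first with $u(k)=k$ and then with $u(k)=G_f(t,k+1)$, we find
\[
\EE[\lambda_tX_t]=tm(m-\theta),\qquad\EE[\lambda_t\lambda_t^+]=m(m-\theta).
\]
Hence $\Cov(\lambda_t,X_t)=-tm\theta$, while $\Var(X_t)=tm(1-t\theta)$. By the Cauchy--Schwarz inequality,
\[
\EE[\lambda_t^2]\ge m\,y_t,\qquad y_t:=m+\frac{t\theta^2}{1-t\theta}.
\]
Put $x:=m-\theta$. Then
\[
y_t-x=\frac\theta{1-t\theta}>0,\qquad0<x+2y_t\le x+2y_1=3m\left(1+\frac{\theta(3\theta-1)}{3v}\right).
\]
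By \eqref{eq:hPoisson}, the convexity and monotonicity of $\KK$, and \eqref{eq:Klower},
\[
h''(t)\ge\KK\big(\EE[\lambda_t\lambda_t^+]\,\big|\,\EE[\lambda_t^2]\big)\ge m\KK(x|y_t)\ge\frac12\left(1+\frac{\theta(3\theta-1)}{3v}\right)^{-1}\frac{\theta^2}{(1-t\theta)^2}.
\]
Multiplying by $t$ and integrating proves \eqref{eq:var}, because
\[
\int_0^1\frac{t\theta^2\diff t}{(1-t\theta)^2}=\frac\theta{1-\theta}+\log(1-\theta)=\frac mv-1-\log\frac mv.
\]

For positive $f$ we still have $x\ge0$, so the right-hand side of \eqref{eq:var} is finite and positive. The mean and variance of $\mu^{(n)}$ converge to $m$ and $v$, and \eqref{eq:var} follows from \eqref{eq:trunc}. Finally, for $f=g_m$ both sides of \eqref{eq:var} tend to $\frac12(1-\log2)$ as $m\to\infty$, by Lemmas \ref{lem:theta} and \ref{lem:limits}. So the constant is optimal.
\end{proof}

\section{The best constant}
\label{sec:constant}

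Theorem \ref{thm:main} reduces Theorem \ref{thm:constant} to an estimate for the Bessel distribution.

\begin{proposition}
\label{prop:constant}
For every $m>0$, with $z=z(m)$,
\[
\Delta(m)\ge(1-\log2)\,m^2\phi\left(\frac z{z+m}\right).
\]
\end{proposition}

\begin{proof}
Let $\theta\in(0,\frac12)$ be as in Lemma \ref{lem:theta}, and put
\[
y:=\frac\theta{1-\theta}\in(0,1),\qquad\rho(y):=\frac{y-\log(1+y)}{y^2}=\int_0^1\frac{s\diff s}{1+sy}.
\]
Since $3\theta-1\le1-\theta$, Theorem \ref{thm:var} applied to $g_m$ gives
\[
\Delta(m)\ge\frac m{2(m+\theta/3)}\,y^2\rho(y).
\]
For $0<r\le1$ we have $\log r\le2\frac{r-1}{r+1}$, and hence $\phi(r)\le\frac{(1-r)^2}{1+r}$. As $z=m(m+1-\theta)$, this yields
\[
\phi\left(\frac z{z+m}\right)\le\frac1{2(m+2-\theta)(m+\frac32-\theta)}.
\]
Combining the two bounds,
\[
\frac{m^2}{\Delta(m)}\,\phi\left(\frac z{z+m}\right)\le\frac1{y^2\rho(y)}\cdot\frac m{m+2-\theta}\cdot\frac{m+\theta/3}{m+\frac32-\theta}.
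\]
With $\theta$ held fixed, the last two fractions increase in $m$. By Lemma \ref{lem:theta}, $m\le\frac{2\theta(1-\theta)}{1-2\theta}=\frac{2y}{1-y^2}$. Substituting this value, and $\theta=\frac y{1+y}$, bounds the right-hand side by $1/(\rho(y)R(y))$, where
\[
R(y):=\frac{3(1+y)^2(2-y)(3-y)}{4(7-y)}.
\]
It remains to prove that $\rho R\ge1-\log2$ on $[0,1]$.

The function $\rho$ is decreasing, so $\rho(y)\ge\rho(1)=1-\log2$. Jensen's inequality also gives $\rho(y)\ge\frac3{6+4y}$. Both $R$ and $R_1(y):=\frac{3R(y)}{6+4y}$ are log-concave on $[0,1]$, since they are constant multiples of products of the positive concave functions $1+y$, $2-y$, $\frac{3-y}{7-y}$, and $\frac{1+y}{6+4y}$. Their minima over an interval are therefore attained at its endpoints.

On $[\frac23,1]$ we have $R\ge1$, because $R(\frac23)=\frac{175}{171}$ and $R(1)=1$. Thus $\rho R\ge1-\log2$ there. On $[0,\frac23]$ we have $R_1\ge\frac9{28}$, because $R_1(0)=\frac9{28}$ and $R_1(\frac23)>\frac9{26}$. Thus $\rho R\ge\frac9{28}>1-\log2$ there.
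\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Let $f$ be positive and ultra-log-concave, let $m$ be the mean of $\mu$, and let $z=z(m)$. We claim that $b_\mu(0)\ge z$. Otherwise the log-concave sequence $\mu/\beta_m$ would decrease strictly at its first step, hence at every step, and $\mu$ would have a smaller mean than $\beta_m$. Since $\phi$ decreases on $(0,1]$, Theorem \ref{thm:main} and Proposition \ref{prop:constant} give
\[
\delta(f)\ge\Delta(m)\ge(1-\log2)\,m^2\phi\left(\frac{b_\mu(0)}{b_\mu(0)+m}\right).
\]
By \eqref{eq:Theta}, this is \eqref{eq:ALS} with $\kappa=1-\log2$.

Conversely, take $f=g_m$, for which $b_\mu(0)=z$. As $m\to\infty$,
\[
m^2\phi\left(\frac z{z+m}\right)=m^2\phi\left(1-\frac1{m+2-\theta}\right)\longrightarrow\frac12,\qquad\delta(g_m)\longrightarrow\frac{1-\log2}2.
\]
So \eqref{eq:ALS} forces $\kappa\le1-\log2$.
\end{proof}

\begin{remark}
\label{rem:explicit}
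Since $\phi(1-x)\ge x^2/2$ on $[0,1]$ and $\frac m{z+m}\ge\frac1{m+2}$, Proposition \ref{prop:constant} implies $\Delta(m)\ge\frac{1-\log2}2\big(\frac m{m+2}\big)^2$.
\end{remark}

\begin{remark}
\label{rem:Kav}
Apply Wu's inequality for $\pi_{1-a}$ to the normalization of $f(k+\cdot)$, and average over $k\sim\mu_a$. This gives $\HH(\mu|\pi_1)-\HH(\mu_a|\pi_a)\le(1-a)\II(\mu|\pi_1)$, that is, $\delta_a(f)\le(1-a)\delta(f)$. The bound $\delta_a(f)\ge a(1-a)\frac{T^2}2\Theta_{f(0)/f(1)}(m/T)$ of \cite[Theorem 1.2]{Kav} would thus imply \eqref{eq:ALS} with $\kappa=a/2$. It therefore fails at least when $a>2(1-\log2)$. Inequality \eqref{eq:main_thin} replaces it for all $a\in(0,1)$.
\end{remark}

\section{Comparison with the Gaussian setting}
\label{sec:gauss}

This section is not used in the proofs. Let $\gamma$ be the standard Gaussian measure on $\R$, and for a probability measure $\mu=f\gamma$ let $\delta_\gamma(f):=\frac12\int|(\log f)'|^2\diff\mu-\HH(\mu|\gamma)$. If $\mu$ has variance $\sigma^2\le1$, the inequalities of Stam and Cram\'er--Rao give
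\begin{equation}
\label{eq:gauss}
\delta_\gamma(f)\ge\frac12\left(\frac1{\sigma^2}-1-\log\frac1{\sigma^2}\right);
\end{equation}
see \cite{BGRS,ELS} for estimates of this kind in every dimension. Theorem \ref{thm:var} is the Poisson version, with $v/m$ in the role of $\sigma^2$. Its correction factor tends to $1$ as $v\to\infty$, and can be dropped when $v\ge2m/3$.

Theorem \ref{thm:lc} corresponds to a result of Fathi, Indrei, and Ledoux \cite{FIL}: a centered measure satisfying a Poincar\'e inequality with constant $1$ has $\delta_\gamma(f)\ge\HH(\mu|\gamma)$. Their proof applies the Poincar\'e inequality of the evolving measure along a flow. Inequality \eqref{eq:diffineq} follows the same plan with Proposition \ref{prop:CW} in its place. For log-concave densities it provides a closed differential inequality, whose absence in the Poisson setting was discussed in \cite[Section 5]{ALS}.

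The Gaussian analogue of \eqref{eq:ulc} is $(\log f)''\le-1$. It implies $\sigma^2\le\frac12$, so by \eqref{eq:gauss} the smallest deficit is $\frac12(1-\log2)$, attained when $f$ is proportional to $e^{-x^2/2}$. This matches the limit of $\Delta(m)$. Running the heat semigroup on this $f$ for time $1-t$ lowers $-(\log f)''$ from $1$ to $1/(2-t)$, and the Gaussian form of \eqref{eq:hPoisson} reads
\[
\delta_\gamma(f)=\frac12\int_0^1\frac{t\diff t}{(2-t)^2}=\frac{1-\log2}2.
\]
Keeping the curvature equal to $1$ throughout would give $\frac14$ instead. This loss of curvature accounts for the difference between the constants $\frac12$ and $1-\log2$ in \eqref{eq:ALS}.

\begin{thebibliography}{99}

\bibitem{ALS}
S.~Aryan, P.~L\'opez-Rivera, and Y.~Shenfeld, \emph{Improvement of Wu's logarithmic Sobolev inequality via the Poisson-F\"ollmer process}, arXiv:2410.06117 (2024).

\bibitem{BGRS}
S.~G. Bobkov, N.~Gozlan, C.~Roberto, and P.-M. Samson, \emph{Bounds on the deficit in the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{267} (2014), 4110--4138.

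\bibitem{BL}
S.~G. Bobkov and M.~Ledoux, \emph{On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures}, J. Funct. Anal. \textbf{156} (1998), 347--365.

\bibitem{CW}
Z.~Chen and S.~Wang, \emph{High-dimensional ultra-log-concave distributions}, arXiv:2609.23994 (2026).

\bibitem{ELS}
R.~Eldan, J.~Lehec, and Y.~Shenfeld, \emph{Stability of the logarithmic Sobolev inequality via the F\"ollmer process}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{56} (2020), 2253--2269.

\bibitem{FIL}
M.~Fathi, E.~Indrei, and M.~Ledoux, \emph{Quantitative logarithmic Sobolev inequalities and stability estimates}, Discrete Contin. Dyn. Syst. \textbf{36} (2016), 6835--6853.

\bibitem{Gross}
L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem{HJK}
P.~Harremo\"es, O.~Johnson, and I.~Kontoyiannis, \emph{Thinning, entropy and the law of thin numbers}, arXiv:0906.0690 (2009).

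\bibitem{Hog}
S.~G. Hoggar, \emph{Chromatic polynomials and logarithmic concavity}, J. Combin. Theory Ser. B \textbf{16} (1974), 248--254.

\bibitem{Joh}
O.~Johnson, \emph{A discrete log-Sobolev inequality under a Bakry-\'Emery type condition}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{53} (2017), 1952--1970.

\bibitem{KN}
S.~Karlin and A.~Novikoff, \emph{Generalized convex inequalities}, Pacific J. Math. \textbf{13} (1963), 1251--1279.

\bibitem{Kav}
I.~Kavvadias, \emph{Thinning operation via the Poisson-F\"ollmer process}, arXiv:2608.02927 (2026).

\bibitem{KL}
B.~Klartag and J.~Lehec, \emph{Poisson processes and a log-concave Bernstein theorem}, Studia Math. \textbf{247} (2019), 85--107.

\bibitem{Stam}
A.~J. Stam, \emph{Some inequalities satisfied by the quantities of information of Fisher and Shannon}, Information and Control \textbf{2} (1959), 101--112.

\bibitem{Whitt}
W.~Whitt, \emph{Uniform conditional variability ordering of probability distributions}, J. Appl. Probab. \textbf{22} (1985), 619--633.

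\bibitem{Wu}
L.~Wu, \emph{A new modified logarithmic Sobolev inequality for Poisson point processes and several applications}, Probab. Theory Related Fields \textbf{118} (2000), 427--438.

\bibitem{Yu}
Y.~Yu, \emph{Monotonic convergence in an information-theoretic law of small numbers}, IEEE Trans. Inform. Theory \textbf{55} (2009), 5412--5422.

\end{thebibliography}

\end{document}
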